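\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\prob}[1]{\mathsf{Pr}\left( #1 \right)}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{A Short Proof of Threshold Optimality and Indexability for
  Restless Hidden Markov Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We revisit the restless hidden Markov bandit of Meshram, Manjunath
  and Gopalan. An arm has two states, its transitions depend on the
  action, and it emits a noisy signal when sampled. Their main results
  say that, for small discount factors, an arm has an approximately
  threshold-type optimal policy and is approximately indexable.

  We prove the exact forms of both results, each in a few lines. The
  value of a fixed strategy is affine in the belief and in the reward
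  for not sampling, and for a small discount factor the first action
  decides how the slopes are ordered. The proofs need no belief
  update formulas, value iteration or derivatives. A second short
  argument shows that a threshold policy is optimal whenever
  $\beta(|a|+|b|)<1,$ where $\beta$ is the discount factor and $a,b$
  are the second eigenvalues of the two transition matrices. This
  includes their special cases, and every arm with $\beta<1/2.$
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a restless multi-armed bandit, a sampler selects one of several
arms in each slot, and all the arms keep evolving whether or not they
are selected. Whittle \cite{Whittle88} proposed to rank the arms by an
index, which is obtained from a single-armed problem in which not
sampling earns a subsidy. Two questions then arise for each arm. Is the
optimal policy described by a threshold? Does the set of states at
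which the arm is left alone grow with the subsidy? This paper gives
short proofs of the answers obtained in \cite{MMG} for arms whose
states are hidden.

\subsection{Motivation}

The model of \cite{MMG} describes a fading channel on which neither
success nor failure reveals the channel state. It also describes a user
whose unobserved interest in an advertisement is altered by showing it.
In both examples the sampler acts on a belief, which is updated by
nonlinear Bayes maps.

These maps account for most of the work in the existing proofs of exact
threshold structure. One differentiates the dynamic program through
them, and carries bounds on the resulting terms through value
iteration. The nonlinearity disappears if one fixes a strategy and
conditions on the initial state. We therefore compare fixed strategies
first and optimize afterwards.

\subsection{Literature Overview}

When sampling reveals the state and the transitions do not depend on
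the action, the Whittle index is computed in \cite{LiuZhao10}. Noisy
signals together with action-dependent transitions are treated in
\cite{MMG}, whose arXiv numbering we follow. The main results there are
Theorems~1 and~3. For small $\beta,$ they give threshold structure and
indexability outside an exceptional interval of beliefs. Theorems~2
and~4 remove this interval for arms with weak memory, the latter for
$\beta<1/3.$ They rely on an inductive proof of convexity and on
inductive bounds for generalized gradients.

Exact threshold structure for small $\beta$ was later obtained for
subclasses of arms. In \cite{Kaza19} the passive transition matrix is a
power of the active one, and the bound on $\beta$ is at most $1/5.$ In
\cite{LWZ} the two matrices are equal, the signal errors are one-sided,
and larger values of $\beta$ are reached. Both papers bound derivatives
in the dynamic program. The one-sided model is studied through partial
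conservation laws in \cite{NinoMora26}, with one regime supported only
numerically. Lipschitz bounds based on contraction coefficients are
used in \cite{Krishna26} for multi-state arms whose state is revealed
by sampling.

Several ingredients below are known. That a fixed strategy has a value
affine in the belief is classical \cite{Smallwood73}. So are the
convexity of the optimal value \cite{Astrom69} and the principle that
an extra observation cannot hurt \cite{Blackwell53}. Indexability for
$\beta<1/2$ is proved for countable state spaces in
\cite[Proposition~2]{Akbarzadeh22}, by bounding discounted numbers of
activations; see also \cite{LWZ}. Section~\ref{sec:rmab} uses the same
idea, and we claim no novelty for that bound.

\subsection{Summary of the Contributions}

Theorem~\ref{thm:threshold} proves \cite[Theorem~1]{MMG} by summing one
geometric series, and shows that the exceptional interval is never
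needed. The same computation, in the other variable, gives
Theorem~\ref{thm:indexable}, which contains
\cite[Theorems~3 and~4]{MMG}. Theorem~\ref{thm:special} is a supplement
that neither of these proofs uses. It extends \cite[Theorem~2]{MMG} and
the threshold theorem of \cite{LWZ}, and it replaces their derivative
estimates by a comparison of the lengths of three intervals. The only
outside facts that we use are the basic ones of discounted dynamic
programming, stated in Section~\ref{sec:RSAB}.

\section{Model Description and Preliminaries}
\label{sec:model}

Since every statement concerns one arm at a time, we omit the label of
the arm. In slot $t=1,2,\ldots$ the arm has a hidden state
$X(t)\in\{0,1\}.$ It is either sampled, $A(t)=1,$ or not sampled,
$A(t)=0.$ Suppose that $X(t)=i.$
\begin{itemize}
\item If $A(t)=1,$ the reward is $\eta_i,$ and a binary signal $Z(t)$
  is observed that equals $1$ with probability $\rho_i.$ Independently
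  of the signal, the next state is $0$ with probability $\mu_i.$
\item If $A(t)=0,$ the reward is $\eta_2$ and there is no signal. The
  next state is $0$ with probability $\lambda_i.$
\end{itemize}
We assume only that $\eta_0<\eta_1.$ The results of \cite{MMG} are
stated for $0<\rho_0=\eta_0<\rho_1=\eta_1<1.$ Let $\pi=\prob{X(1)=0}$
be the initial belief, and put
\[
  \Delta:=\eta_1-\eta_0,\qquad
  R:=\max_{0\le i\le2}\eta_i-\min_{0\le i\le2}\eta_i .
\]
Sampling at belief $\pi$ has expected reward $r(\pi):=\eta_1-\Delta\pi.$

A \emph{strategy} $\phi$ assigns an action to every finite history of
actions and signals. It does not take $\pi$ or $\eta_2$ as an input.
This loses nothing, because for given $\pi$ and $\eta_2$ any policy
based on the current belief is such an assignment. Let
$r_{\phi,t}(\pi)$ be the expected reward of $\phi$ in slot $t.$ For
$0<\beta<1,$ the value of $\phi$ is
\begin{equation}
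  V_\phi(\pi):=\sum_{t\ge1}\beta^{t-1}r_{\phi,t}(\pi).
  \label{eq:value}
\end{equation}

\emph{Notation.} The \emph{slopes} of a real function $f$ on an
interval are the quotients $f[x,y]:=(f(y)-f(x))/(y-x)$ with $x<y.$ The
length of an interval $I$ is $|I|.$

We use one elementary fact, which is verified in the Appendix.

\begin{lemma}
  \label{lemma:background}
  If all the functions in a family have their slopes in a compact
  interval $I,$ then so do their pointwise supremum and infimum, when
  these are finite.
\end{lemma}

\section{Threshold Policy for the Restless Single Armed Bandit with
  Hidden States}
\label{sec:RSAB}

Let $\Phi_S$ be the set of strategies that sample in the first slot,
and $\Phi_{NS}$ the set of those that do not. Define
\[
  V_S:=\sup_{\phi\in\Phi_S}V_\phi,\qquad
  V_{NS}:=\sup_{\psi\in\Phi_{NS}}V_\psi,
\]
and $V:=\max\{V_S,V_{NS}\}.$ The \emph{sampling advantage} is
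\begin{equation}
  d:=V_S-V_{NS}
  =\sup_{\phi\in\Phi_S}\ \inf_{\psi\in\Phi_{NS}}(V_\phi-V_\psi).
  \label{eq:advantage}
\end{equation}
By the principle of optimality \cite{Bertsekas95}, it is optimal to
sample at belief $\pi$ exactly when $d(\pi)\ge0,$ and optimal not to
sample exactly when $d(\pi)\le0.$ A policy is of \emph{threshold type}
if the set of beliefs at which it samples is an interval $[0,\pi_T]$ or
is empty. (The empty case is recorded as $\pi_T=0$ in \cite{MMG}.)

The main result is the following.

\begin{theorem}[Threshold-type optimal policies]
  \label{thm:threshold}
  Fix $\eta_2$ and let $\beta_1:=\Delta/(\Delta+2R).$ For every
  $\beta\le\beta_1,$ the sampling advantage is continuous and
  non-increasing in $\pi,$ and a threshold-type policy is optimal.
\end{theorem}

\begin{remark}
  Let $\pi^\circ$ solve $r(\pi^\circ)=\eta_2.$ For a given $\eta_2,$
  \cite[Theorem~1]{MMG} asserts that there is a $\beta_1\in(0,1)$ such
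  that, for all $\beta\le\beta_1,$ some optimal policy either is of
  threshold type, or is so outside an interval
  $(\pi^\circ-\epsilon,\pi^\circ+\epsilon).$
  Theorem~\ref{thm:threshold} says that the first alternative always
  holds. If $\eta_0\le\eta_2\le\eta_1,$ then $\beta_1=1/3.$
\end{remark}

\begin{IEEEproof}
  For any strategy $\phi,$ conditioning on $X(1)$ gives
  \[
    r_{\phi,t}(\pi)=\pi\,r_{\phi,t}(1)+(1-\pi)\,r_{\phi,t}(0).
  \]
  The slope of this affine function is a difference of two expected
  rewards, so it lies in $[-R,R].$ For $t=1$ the slope is $-\Delta$ if
  the strategy samples, and $0$ if it does not. Hence, for
  $\phi\in\Phi_S$ and $\psi\in\Phi_{NS},$ the slope of $V_\phi-V_\psi$
  differs from $-\Delta$ by at most
  \[
    2R\sum_{t\ge2}\beta^{t-1}=\frac{2R\beta}{1-\beta}\le\Delta .
  \]
  By \eqref{eq:advantage} and Lemma~\ref{lemma:background}, the slopes
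  of $d$ lie in $[-2\Delta,0].$ Thus $d$ is continuous and
  non-increasing, and $\{\pi:d(\pi)\ge0\}$ is empty or of the form
  $[0,\pi_T].$
\end{IEEEproof}

The proof in \cite{MMG} also shows that the myopic action is optimal
away from $\pi^\circ.$ Although this is not needed above, we record it
in a short form. Let $a:=\mu_0-\mu_1$ and $b:=\lambda_0-\lambda_1,$ and
let $\gamma_Z(\pi)$ be the belief in slot~2 after sampling and
observing $Z=Z(1).$ The dynamic programming equations
\cite{Bertsekas95} are
\begin{equation}
  \begin{aligned}
    V_S(\pi)&=r(\pi)+\beta\,E\left[V(\gamma_Z(\pi))\right],\\
    V_{NS}(\pi)&=\eta_2+\beta\,V(\lambda_1+b\pi).
  \end{aligned}
  \label{eq:DP}
\end{equation}
We have $\max\{\eta_0,\eta_2\}\le(1-\beta)V\le\max\{\eta_1,\eta_2\},$
where the lower bound comes from the two constant strategies. So any
two values of $V$ differ by at most $\Delta/(1-\beta),$ and
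\begin{equation}
  \left|d(\pi)-(r(\pi)-\eta_2)\right|\le\frac{\beta\Delta}{1-\beta}.
  \label{eq:myopic}
\end{equation}
Since $r(\pi)-\eta_2=\Delta(\pi^\circ-\pi),$ the myopic action is
optimal whenever $|\pi-\pi^\circ|\ge\beta/(1-\beta).$

\subsection{Special case: Larger discount factors}

Theorem~\ref{thm:threshold} makes no use of the transition
probabilities. To bring them in, we compare the sampler with one who
discards the first signal. The following lemma, proved in the Appendix,
says that the slope bounds for the latter also hold for the former.

\begin{lemma}[Slopes of the action values]
  \label{lemma:slopes}
  If the slopes of $V$ lie in a compact interval $I,$ then those of
  $V_S$ and $V_{NS}$ lie, respectively, in
  \[
    I_S:=-\Delta+\beta aI\qquad\text{and}\qquad I_{NS}:=\beta bI .
  \]
\end{lemma}

\begin{theorem}[Threshold-type policies for larger $\beta$]
  \label{thm:special}
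  If
  \begin{equation}
    \beta\left(|\mu_0-\mu_1|+|\lambda_0-\lambda_1|\right)<1,
    \label{eq:condition}
  \end{equation}
  then, for every $\eta_2,$ the sampling advantage is continuous and
  strictly decreasing in $\pi,$ and a threshold-type policy is optimal.
\end{theorem}

\begin{IEEEproof}
  Let $I$ be the smallest closed interval that contains $0$ and all
  slopes of $V.$ It is bounded by Lemma~\ref{lemma:background}, since
  each $V_\phi$ has slope at most $R/(1-\beta)$ in absolute value. Note
  that $-\Delta\in I_S$ and $0\in I_{NS}.$

  Suppose that $I_S$ and $I_{NS}$ meet. Their union is then a compact
  interval. It contains $0$ and, by Lemmas~\ref{lemma:background}
  and~\ref{lemma:slopes}, all slopes of $V=\max\{V_S,V_{NS}\}.$ So it
  contains $I,$ and
  \[
    |I|\le|I_S|+|I_{NS}|=\beta(|a|+|b|)\,|I| .
  \]
  By \eqref{eq:condition}, $I=\{0\}.$ But then $I_S=\{-\Delta\}$ and
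  $I_{NS}=\{0\}$ do not meet, a contradiction.

  The two intervals are therefore disjoint, and $I_S$ is the one on the
  left because $-\Delta<0.$ Hence the slopes of $d=V_S-V_{NS}$ are
  bounded and negative.
\end{IEEEproof}

\begin{remark}
  Condition \eqref{eq:condition} holds for every arm if $\beta<1/2.$
  Both cases of \cite[Theorem~2]{MMG} have $|a|+|b|\le2/3,$ so they
  satisfy it for every $\beta.$ In \cite{LWZ}, where $a=b$ and
  $\rho_0=0<\rho_1,$ the hypothesis is $\beta a\le1/(2+\rho_1)$ for
  $a>0,$ and $\beta|a|\le1/(3+2\rho_1)$ for $a<0.$ Each of these
  implies \eqref{eq:condition}.
\end{remark}

\begin{remark}
  The statement of \cite[Theorem~2]{MMG} also lists $\beta=1,$ for
  which \eqref{eq:value} diverges in general. Our proof covers
  $\beta=1$ over any finite horizon $T.$ Let $I$ be the smallest closed
  interval containing the slopes of the $n$-slot optimal values
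  $V_0=0,V_1,\ldots,V_T,$ and apply Lemma~\ref{lemma:slopes} at each
  stage.
\end{remark}

\subsection{Numerical Examples}

The value functions plotted in \cite{MMG} are for $a=-0.8$ and $b=0.8,$
which lie outside the special cases of that paper. Here
\eqref{eq:condition} reads $\beta<5/8,$ so Theorem~\ref{thm:special}
proves the single crossing observed there at $\beta=0.6.$ The same
conclusion holds for every arm of the ten-armed example in \cite{MMG},
since each has $|a|+|b|\le1.6.$ The plots at $\beta=0.99$ are not
covered.

\section{Indexability of the Restless Multi-armed Bandit with Hidden
  States}
\label{sec:rmab}

We now let the subsidy $\eta_2$ vary and write $d(\pi,\eta_2).$ The
beliefs at which not sampling is optimal form the set
\[
  \mathcal{P}_\beta(\eta_2):=\{\pi\in[0,1]:d(\pi,\eta_2)\le0\}.
\]

\begin{definition}[Indexability \cite{Whittle88}]
  An arm is \emph{indexable} if the sets $\mathcal{P}_\beta(\eta_2)$
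  are nested, growing from $\emptyset$ to $[0,1]$ as $\eta_2$ runs
  through $\mathbb{R}.$ Its \emph{Whittle index} is then
  $W(\pi):=\inf\{\eta_2:d(\pi,\eta_2)=0\}.$ A multi-armed bandit is
  called indexable when all its arms are.
\end{definition}

The $\epsilon$-indexability of \cite{MMG} allows the nesting to fail on
an interval of radius $\epsilon.$ An indexable arm has this property
for every $\epsilon\ge0.$

\begin{theorem}[Indexability of the single-armed bandit]
  \label{thm:indexable}
  For $\beta<1/2,$ every arm is indexable.
\end{theorem}

\begin{IEEEproof}
  Fix $\pi.$ The value of a strategy is affine in $\eta_2,$ with slope
  $\sum_{t\ge1}\beta^{t-1}\prob{A(t)=0}.$ Put $c:=\beta/(1-\beta)<1.$
  The slope lies in $[0,c]$ for strategies in $\Phi_S,$ and in
  $[1,1+c]$ for those in $\Phi_{NS}.$ By \eqref{eq:advantage} and
  Lemma~\ref{lemma:background}, the slopes of $d(\pi,\cdot)$ lie in
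  $[-1-c,\,-1+c].$

  So $d(\pi,\cdot)$ decreases continuously and strictly from $+\infty$
  to $-\infty,$ and has a unique zero $W(\pi).$ The sets
  $\mathcal{P}_\beta(\eta_2)=\{\pi:W(\pi)\le\eta_2\}$ are therefore
  nested. They grow from $\emptyset$ to $[0,1]$ because
  $|W(\pi)|\le|d(\pi,0)|/(1-c)$ is bounded in $\pi.$
\end{IEEEproof}

\begin{remark}
  For $\beta<1/2$ the index is strictly decreasing. Indeed, if
  $\pi<\pi',$ then Theorem~\ref{thm:special} gives
  $d(\pi',W(\pi))<0,$ so $W(\pi')<W(\pi).$ Also, taking $\eta_2=W(\pi)$
  in \eqref{eq:myopic} gives
  $|W(\pi)-r(\pi)|\le\beta\Delta/(1-\beta).$
\end{remark}

\section{Concluding Remarks}

The probabilities $\rho_0$ and $\rho_1$ appear in none of the proofs.
All three theorems therefore hold for signals from any finite alphabet,
with any law given the current state.

It is conjectured in \cite{MMG} that a threshold policy is optimal for
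every $\beta<1.$ We have proved this under \eqref{eq:condition} only.
Beyond that range the intervals $I_S$ and $I_{NS}$ may overlap, and a
finer comparison of the slopes would be needed.

\begin{thebibliography}{12}

\bibitem{Whittle88}
P.~Whittle, ``Restless bandits: Activity allocation in a changing
world,'' \emph{Journal of Applied Probability}, vol.~25A,
pp.~287--298, 1988.

\bibitem{MMG}
R.~Meshram, D.~Manjunath, and A.~Gopalan, ``On the Whittle index for
restless multiarmed hidden Markov bandits,'' \emph{IEEE Transactions on
Automatic Control}, vol.~63, no.~9, pp.~3046--3053, 2018;
arXiv:1603.04739.

\bibitem{LiuZhao10}
K.~Liu and Q.~Zhao, ``Indexability of restless bandit problems and
optimality of Whittle index for dynamic multichannel access,''
\emph{IEEE Transactions on Information Theory}, vol.~56, no.~11, 2010.

\bibitem{Kaza19}
K.~Kaza, R.~Meshram, V.~Mehta, and S.~N. Merchant, ``Sequential
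decision making with limited observation capability: Application to
wireless networks,'' arXiv:1801.01301.

\bibitem{LWZ}
K.~Liu, R.~Weber, and C.~Zhang, ``Low-complexity algorithm for restless
bandits with imperfect observations,'' arXiv:2108.03812.

\bibitem{NinoMora26}
J.~Ni\~no-Mora, ``Restless bandits with imperfect binary feedback:
PCL-indexability analysis and computation,'' arXiv:2606.11192.

\bibitem{Krishna26}
A.~Krishna, R.~Meshram, and K.~R. Kaza, ``Optimal threshold type
policies for partially observable restless bandits,'' arXiv:2609.13886.

\bibitem{Smallwood73}
R.~D. Smallwood and E.~J. Sondik, ``The optimal control of partially
observable Markov processes over a finite horizon,'' \emph{Operations
Research}, vol.~21, no.~5, pp.~1071--1088, 1973.

\bibitem{Astrom69}
K.~J. \AA str\"om, ``Optimal control of Markov processes with
incomplete state information II. The convexity of the loss function,''
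\emph{Journal of Mathematical Analysis and Applications}, vol.~26,
no.~2, pp.~403--406, 1969.

\bibitem{Blackwell53}
D.~Blackwell, ``Equivalent comparisons of experiments,'' \emph{Annals
of Mathematical Statistics}, vol.~24, no.~2, pp.~265--272, 1953.

\bibitem{Akbarzadeh22}
N.~Akbarzadeh and A.~Mahajan, ``Conditions for indexability of restless
bandits and an $\mathcal{O}(K^3)$ algorithm to compute Whittle index,''
arXiv:2008.06111.

\bibitem{Bertsekas95}
D.~P. Bertsekas, \emph{Dynamic Programming and Optimal Control},
vols.~1 and~2, Athena Scientific, 1995.

\end{thebibliography}

\appendix

\subsection{Proof of Lemma~\ref{lemma:background}}

Let $I=[l,u]$ and $x<y.$ Every $f$ in the family satisfies
\[
  f(x)+l(y-x)\le f(y)\le f(x)+u(y-x).
\]
Taking the supremum, or the infimum, over $f$ preserves both
inequalities.

\subsection{Proof of Lemma~\ref{lemma:slopes}}

The claim for $V_{NS}$ is immediate from \eqref{eq:DP}. In the same
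way,
\[
  g(\pi):=r(\pi)+\beta\,V(\mu_1+a\pi)
\]
has its slopes in $I_S.$ The functions $V$ and $V_S$ are convex, being
suprema of affine functions. Since $E[\gamma_Z(\pi)]=\mu_1+a\pi,$
Jensen's inequality in \eqref{eq:DP} gives $V_S\ge g.$ At
$\pi\in\{0,1\}$ the state $X(1)$ is known, so $Z$ is independent of
$X(2).$ Then $\gamma_Z(\pi)=\mu_1+a\pi$ almost surely, and
$V_S(\pi)=g(\pi).$ Consequently, for $0\le x<y\le1,$
\[
  g[0,y]\le V_S[0,y]\le V_S[x,y]\le V_S[x,1]\le g[x,1].
\]
The two outer inequalities hold because $V_S\ge g$ with equality at $0$
and $1,$ and the two inner ones because $V_S$ is convex. Both ends of
the chain lie in the interval $I_S,$ and hence so does $V_S[x,y].$

\end{document}
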